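# Pattern deformation and Hebbian stability at large load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial annealing improves a Hopfield network by letting the stored patterns move while Hebb's rule is kept, and it has been argued to reach a maximal load $\alpha=P/N=1$. We ask how many bits of $P$ random patterns must be changed, by any procedure, to make the patterns stable under their own Hebbian couplings. We prove that $\alpha=1$ is no barrier to stability, and that at large load the required fraction of bits decreases. For $(\log N)^{10}\le\alpha\le N^{c}$, with $c>0$ a small constant, the least fraction of bits that must be flipped to make every pattern a strict local minimum is, with high probability,
$$\frac{1+o(1)}{4\sqrt{\alpha\log\alpha}}.$$
The same law holds at fixed load, as $N\to\infty$ and then $\alpha\to\infty$, if a fraction $\exp(-3\alpha^{1/10})$ of the bits may remain unstable. The lower bound also excludes retrieval with a small error. The upper bound concerns stability only and gives no macroscopic basins of attraction.

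**Keywords:** Hopfield model, Hebb's rule, partial annealing, storage capacity

## 1. Introduction

The capacity of the Hopfield network [1] is usually studied with quenched patterns. Hebb's rule then keeps of the order of $N/\log N$ random patterns exactly stable [2, 3], and replica theory predicts approximate retrieval up to $\alpha\simeq0.138$ [4]. No choice of couplings makes random patterns stable beyond $\alpha=2$ [5, 6].

Partial annealing keeps the learning rule and lets the patterns evolve slowly. Dotsenko, Franz and Mézard [7] argued that a negative replica number drives the patterns towards orthogonality. Albanese, Alessandrelli, Barra, Franz and Ricci-Tersenghi [8] recovered the corresponding equations by Guerra's interpolation, assuming replica symmetry. They proposed the mechanism as an adaptive way of reorganising memories, with maximal storage $\alpha_c=1$.

This proposal raises two questions. Orthogonality is impossible beyond $\alpha=1$, but is pattern adaptation limited in the same way? And since every modification corrupts the memories, how much modification is unavoidable?

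We answer both questions at large load, for the stability of the patterns and over all adaptation procedures. The optimal fraction of flipped bits is asymptotic to
$$d_*(\alpha)=\frac1{4\sqrt{\alpha\log\alpha}}.$$
In particular, Hebb's rule makes $N^{1+c}$ random patterns exactly stable after a vanishing fraction of their bits has been changed.

The closest earlier lower bound known to us is Loukianova's bound on the retrieval error of unmodified patterns [9]. In the other direction, superlinear storage is known for structured patterns with specially designed or learned couplings [10, 11], including patterns confined to a subspace [12]. It is also known when self-couplings are retained [13]. Here the couplings are Hebbian, self-couplings play no role, and the patterns must stay close to given random data.

Section 2 states the results. Section 3 proves the lower bound, and Section 4 constructs a dynamics that attains it. Two appendices contain the computations for the construction.

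## 2. Generalities

Let $X\in\{\pm1\}^{P\times N}$ have i.i.d. Rademacher entries and rows $\xi^1,\dots,\xi^P$, and let $\alpha=P/N$. An array $Y\in\{\pm1\}^{P\times N}$ with rows $y^\mu$ defines the network
$$J(Y)=\frac1N Y^{\mathsf T}Y,\qquad H(\sigma\,|\,Y)=-\frac12\sum_{i,j}J_{ij}(Y)\sigma_i\sigma_j .$$
We write $\operatorname{dist}(X,Y)$ for the fraction of entries in which $X$ and $Y$ differ.

Let $S$ be an array of $P$ neural configurations $s^\mu$. Its entry $(\mu,i)$ is *unstable* in the network of $Y$ if
$$s_i^\mu\sum_{j\ne i}J_{ij}(Y)\,s_j^\mu<0,$$
and *strictly stable* if this quantity is positive. A configuration is a strict local minimum of $H(\cdot\,|\,Y)$ exactly when all its entries are strictly stable. "With high probability" (w.h.p.) refers to $N\to\infty$, and $\alpha$ may depend on $N$.

**Theorem 1 (lower bound).** *For every $\varepsilon\in(0,1)$ there are $\eta>0$ and $\alpha_0$ such that, for $\alpha\ge\alpha_0$, the following holds w.h.p. Whenever*
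$$\operatorname{dist}(X,Y)\le(1-\varepsilon)\,d_*(\alpha)\qquad\text{and}\qquad \operatorname{dist}(X,S)\le\eta,$$
*at least a fraction $\eta$ of the entries of $S$ are unstable in the network of $Y$.*

**Theorem 2 (construction).** *There are absolute constants $C$, $\alpha_1$ and $c_1\in(0,1)$ such that, for $\alpha_1\le\alpha\le N^{c_1}$, w.h.p. there is an array $Y$ with*
$$\operatorname{dist}(X,Y)\le\Big(1+\frac C{\sqrt{\log\alpha}}\Big)d_*(\alpha)$$
*whose entries are strictly stable in its own network, apart from a fraction at most $\exp(-3\alpha^{1/10})$.*

For $\alpha\ge(\log N)^{10}$ the exceptional fraction is at most $N^{-3}<1/(NP)$, so there are no exceptions. Taking $S=Y$ in Theorem 1 gives the following.

**Corollary.** *Let $D_N$ be the least distance from $X$ to an array whose rows are all strict local minima of its own network. If $(\log N)^{10}\le\alpha\le N^{c_1}$, then $D_N/d_*(\alpha)\to1$ in probability.*

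**Remark 1 (origin of the constant).** Each row of $X^{\mathsf T}X-P\,\mathrm{Id}$ has length about $\sqrt{NP}$. Flipping a well-chosen fraction $d$ of a column of $X$ moves the corresponding row by about $2dP\sqrt{2\log(1/d)}$. Each coupling can be corrected from both ends, so cancelling the crosstalk takes $4dP\sqrt{2\log(1/d)}\approx\sqrt{NP}$, that is, $d\approx d_*$. The proofs show that this cancellation is necessary, and that a positive stability margin can be added at negligible cost.

**Remark 2.** There is no conflict with the bound $\alpha\le2$, because the deformed patterns lie in a proper subspace. Their margin comes from a code to which they belong, and it does not single them out among the codewords. We make no claim about basins of attraction or the absence of spurious minima.

**Notation and tools.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\mathsf h$ is the binary entropy in nats. The letters $c,C$ denote positive absolute constants. A random vector $y$ is *subgaussian* if $\mathbb E e^{v\cdot y}\le e^{C|v|^2}$ for all $v$. Besides the inequalities of Hoeffding, Azuma, Bernstein and Hanson–Wright, we use the following facts.

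* **(T1)** If $Z$ has $M\ge N$ i.i.d. subgaussian rows in $\mathbb R^N$ with covariance $\Sigma$, then $\|Z^{\mathsf T}Z-M\Sigma\|\le C\sqrt{MN}$ with probability at least $1-2e^{-N}$ [14].
* **(T2)** A family of $M$ real polynomials of degree at most two in $\ell\le M$ variables takes at most $(CM/\ell)^\ell$ sign patterns in $\{-,0,+\}^M$ [15].
* **(T3)** If $x$ is a uniform sign vector and $\Pi$ is an orthogonal projection of rank $k$, then $\mathbb P(|\Pi x-z|<\sqrt k/2)\le2e^{-ck}$ for every $z$ [16].
* **(T4)** A convex 1-Lipschitz function of independent signs is subgaussian after centring [17]. So is a uniform sign vector with prescribed sum, by negative association [18].
* **(T5)** Let $(g_b)$ be jointly Gaussian, with each $g_b$ a standard Gaussian vector and with total covariance at most $2\,\mathrm{Id}$. Then $\mathbb E\prod_bf_b(g_b)\le\prod_b(\mathbb Ef_b(g_b)^2)^{1/2}$ for all $f_b\ge0$ [19, Theorem 1].

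## 3. Counting stable arrays: the lower bound

We first show that, below $d_*$, the deformed couplings retain extensively many large singular values. Two counting arguments then show that the local fields can be neither mostly small nor often large and of the right sign.

**The deformed couplings.** Put $d=(1-\varepsilon)d_*$ and $D=Y-X$. The off-diagonal part of $J(Y)$ is a positive multiple of
$$A=\frac{Y^{\mathsf T}Y-P\,\mathrm{Id}}{\sqrt{NP}}=B+G+G^{\mathsf T}+\frac{D^{\mathsf T}D}{\sqrt{NP}},\qquad B=\frac{X^{\mathsf T}X-P\,\mathrm{Id}}{\sqrt{NP}},\quad G=\frac{X^{\mathsf T}D}{\sqrt{NP}}. \tag{1}$$

**Lemma 1.** *There are an absolute $C_0$, a number $\kappa=\kappa(\varepsilon)>0$ and, for each $\theta\in(0,1)$, a number $\rho=\rho(\theta)>0$ with the following property. If $\alpha$ is large in terms of $\varepsilon$ and $\theta$, then w.h.p., for every $Y$ with $\operatorname{dist}(X,Y)\le d$:*

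*(a) $\|A\|_*\le C_0N$, and at least $\kappa N$ singular values of $A$ are at least $\kappa$;*

*(b) for at least three quarters of the sets $I$ of $\lceil\rho N\rceil$ neurons, $A_{II}$ is the sum of a matrix of rank at most $\theta|I|$ and a matrix of norm at most $\theta$.*

*Proof.* By (T1) and Bernstein's inequality, w.h.p. $\|B\|\le C$ and all columns of $B$ have length $1+o(1)$.

If $v\in\{0,\pm1\}^P$ has $\ell$ nonzero entries and $|z|=1$, then $\mathbb P(z\cdot X^{\mathsf T}v>\sqrt{2\ell x})\le e^{-x}$. Take a union bound over a $\delta$-net of the sphere, over the at most $(2eP/\ell)^\ell$ vectors $v$, and over $\ell$. W.h.p., for all $v$,
$$|X^{\mathsf T}v|\le(1-\delta)^{-1}\ell\sqrt{2\log(2e^2P/\ell)}+C_\delta\sqrt{\ell N}.$$
If a fraction $d_i$ of column $i$ is flipped, the length $g_i$ of column $i$ of $G$ therefore satisfies
$$g_i\le\frac{2}{1-\delta}\,d_i\sqrt{2\alpha\log(2e^2/d_i)}+2C_\delta\sqrt{d_i}.$$
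The right side is concave and increasing in $d_i\in[0,1]$, and $2\log(1/d)\sim\log\alpha$. With $\delta=\varepsilon/4$ and $\alpha$ large, we get
$$2\sum_ig_i\le(1-\varepsilon/2)N,\qquad \frac{\|D^{\mathsf T}D\|_*}{\sqrt{NP}}\le4d\sqrt\alpha\,N\le\frac N{\sqrt{\log\alpha}}. \tag{2}$$
Since $\|G\|_*\le\sum_ig_i$, this gives $\|A\|_*\le C_0N$.

For the singular values, let $\mathcal L=\{i:g_i\le4/\varepsilon\}$, which misses at most $\varepsilon N/8$ neurons, and let $A_0=(B+G+G^{\mathsf T})_{\mathcal{LL}}$. By (2),
$$\operatorname{tr}(B_{\mathcal{LL}}A_0)\ge N-\frac{\varepsilon N}4-2\sum_ig_i-o(N)\ge\frac{\varepsilon N}5 .$$
Thus $\|A_0\|_*\ge c\varepsilon N$, while $\|A_0\|_F^2\le CN/\varepsilon$. If fewer than $3\kappa N$ singular values of $A_0$ exceeded $2\kappa$, we would have
$$\|A_0\|_*\le2\kappa N+\sqrt{3\kappa N}\,\|A_0\|_F .$$
This is impossible when $\kappa$ is a small multiple of $\varepsilon^3$. By (2), for large $\alpha$ the last term of (1) has at most $\kappa N$ singular values above $\kappa$. Weyl's inequalities give the singular value bound for $A_{\mathcal{LL}}$, hence for $A$.

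For (b), write $G=G'+G''$, where $G'$ keeps the columns with $g_i>100/\theta$. There are at most $\theta N/100$ such columns. For a uniformly random $I$, the expected rank of $(G'+G'^{\mathsf T})_{II}$ is therefore at most $\theta|I|/50$.

The off-diagonal part of $B+G''+G''^{\mathsf T}$ has squared Frobenius norm at most $CN/\theta$. Each of its entries lies in $I\times I$ with probability at most $(|I|/N)^2$. Its restriction thus has expected nuclear norm at most $C|I|\sqrt{\rho/\theta}$.

What remains is the diagonal of $2G''$ and the positive semidefinite last term of (1). As $G_{ii}=-2d_i\sqrt\alpha$, their restrictions have total expected nuclear norm at most $8d\sqrt\alpha\,|I|$.

Choose $\rho$ small and $\alpha$ large. By Markov's inequality, with probability at least $3/4$, $A_{II}$ is a matrix of rank at most $\theta|I|/2$ plus one of nuclear norm at most $\theta^2|I|/2$. The latter has at most $\theta|I|/2$ singular values above $\theta$. ∎

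**Small fields.** The entries of $SA$ are the local fields of the configurations in $S$.

**Lemma 2.** *Given $\kappa$, there are $\zeta,c_2>0$ such that the following holds for large $\alpha$ and $N$. Let $\mathcal F_1$ consist of the arrays $S$ for which some matrix $A$ with property (a) has $|(SA)_{\mu i}|\le\zeta$ outside a fraction $\zeta$ of the entries. Then $|\mathcal F_1|\le2^{NP}e^{-c_2NP}$.*

*Proof.* Let $Q\ge4C_0/\kappa$. Splitting the singular values at $Q$ gives $A=A'+\Lambda$, with $\|A'\|\le Q$ and $\operatorname{rank}\Lambda\le C_0N/Q$. At least $3\kappa N/4$ singular values of $A'$ are at least $\kappa$. The set of such matrices $A'$ contains a $\zeta$-net, in operator norm, of size at most $(3Q/\zeta)^{N^2}$. Let $A''$ be a net point within $\zeta$ of $A'$.

At most a fraction $\zeta$ of the entries of $SA'$ exceed $Q/\sqrt\zeta$ in modulus. Hence, outside a set $\mathcal X$ of at most $2\zeta NP$ entries, we have both $|(SA)_{\mu i}|\le\zeta$ and $|(S\Lambda)_{\mu i}|\le2Q/\sqrt\zeta$. Clip $S\Lambda$ to this range and round it down to $\zeta\mathbb Z$, obtaining an array $Z$. Then
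$$\sum_{(\mu,i)\notin\mathcal X}(SA''+Z)_{\mu i}^2\le9\zeta^2NP. \tag{3}$$
The entries of the low-rank matrix $S\Lambda$ are quadratic polynomials in at most $2C_0NP/Q$ variables. Each is compared with $O(Q\zeta^{-3/2})$ thresholds. By (T2), there are at most $(CQ^2\zeta^{-3/2})^{2C_0NP/Q}$ possible arrays $Z$.

Fix $A''$, $Z$ and $\mathcal X$, and suppose $\zeta\le\kappa/8$. The linear map $S\mapsto(SA'')|_{\mathcal X^c}$ on $\mathbb R^{NP}$ has at least $\kappa NP/2$ singular values that are at least $\kappa$. Let $\Pi$ project onto the corresponding right singular vectors. Any two solutions of (3) satisfy $|\Pi(S-S')|\le6\zeta\sqrt{NP}/\kappa$. For small $\zeta$, (T3) shows that the solutions form a proportion at most $2e^{-c\kappa NP}$ of all arrays. Therefore
$$2^{-NP}|\mathcal F_1|\le2e^{-c\kappa NP}\;e^{\mathsf h(2\zeta)NP}\;(CQ^2\zeta^{-3/2})^{2C_0NP/Q}\;(3Q/\zeta)^{NP/\alpha}.$$
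Choose $\zeta$ small, then $Q$ large, then $\alpha$ large. ∎

**Large fields.** The next lemma adapts Cover's counting argument [5], allowing low-rank feedback among the neurons being predicted.

**Lemma 3.** *Given $\zeta$, there is $\theta>0$ such that the following holds for every $\rho\in(0,1)$, all $\alpha\ge1/\theta$ and large $N$. Let $\mathcal F_2$ consist of the arrays $S$ for which there are a matrix $A$ and a set $I$ of size $\lceil\rho N\rceil$ such that:*

* *$A_{II}$ decomposes as in (b);*
* *in the columns $I$, at least a fraction $\zeta/2$ of the entries have $|(SA)_{\mu i}|>\zeta$;*
* *in the columns $I$, at most a fraction $\theta$ of the entries have $S_{\mu i}(SA)_{\mu i}<0$.*

*Then $|\mathcal F_2|\le2^{NP}e^{-\zeta\rho NP/10}$.*

*Proof.* Write $A_{II}=\Lambda+E$ as in (b). The fields in the columns $I$ are $F+S_IE$, where $F=S_{I^c}A_{I^cI}+S_I\Lambda$. At most a fraction $4\theta^2/\zeta^2$ of the entries of $S_IE$ reach $\zeta/2$ in modulus.

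Predict $S_{\mu i}=\operatorname{sign}F_{\mu i}$ wherever $|F_{\mu i}|>\zeta/2$. For small $\theta$, a prediction is made on at least a fraction $\zeta/4$ of the $P|I|$ entries. At most $2\theta P|I|$ predictions are wrong.

Given $I$ and $S_{I^c}$, the entries of $F$ are polynomials of degree at most two in the entries of $A_{I^cI}$ and of a low-rank factorisation of $S_I\Lambda$. These are at most $3\theta P|I|$ variables. By (T2), there are at most $(C/\theta)^{3\theta P|I|}$ tables of predictions. Hence
$$2^{-NP}|\mathcal F_2|\le2^N\Big[(C/\theta)^{3\theta}\,e^{\mathsf h(2\theta)}\,2^{-\zeta/4}\Big]^{P|I|},$$
which gives the claim for small $\theta$. ∎

**Proof of Theorem 1.** Choose $\kappa,\zeta,\theta,\rho$ in this order. Then choose $\eta\le\theta/10$ with $2\mathsf h(\eta)<\min(c_2,\zeta\rho/10)$. A ball of radius $\eta$ contains at most $e^{\mathsf h(\eta)NP}$ arrays. So w.h.p. no array within distance $\eta$ of $X$ lies in $\mathcal F_1\cup\mathcal F_2$.

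Let $Y$ and $S$ be as in the theorem, and suppose that less than a fraction $\eta$ of $S$ is unstable. Since $S\notin\mathcal F_1$, Lemma 1(a) implies that more than a fraction $\zeta$ of the entries of $SA$ exceed $\zeta$ in modulus. A random set $I$ then satisfies the three conditions of Lemma 3 with probabilities at least $3/4$, $1-o(1)$ and $9/10$. These bounds come from Lemma 1(b), Hoeffding's inequality and Markov's inequality, respectively. Some $I$ satisfies all three, so $S\in\mathcal F_2$, a contradiction. ∎

## 4. A two-stage dynamics for the slow patterns

The construction first places the patterns in a code whose covariance provides a stability margin. A threshold rule then removes most of the crosstalk at the optimal cost. Finally, a linear feedback brings the remaining crosstalk below the margin.

Throughout, $\alpha$ is large and $\tilde O(\cdot)$ hides a factor $(\alpha\log N)^C$. We take $c_1$ so small that each such factor below is at most $N^{1/10}$ for large $N$.

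### 4.1 A code with a margin

Let $m$ be the even integer nearest to $\alpha^{2/19}$, and put $L=m^8$ and $w=m^3$. Partition the neurons into *blocks*, each with $L$ *light* neurons and $r\in\{w,w+1\}$ *heavy* neurons. This is possible because $N\ge(L+w)^2$.

A sign vector on a block is a *codeword* if its heavy sum $u$ satisfies $|u|\le r/2$ and its light sum equals $wu$. In particular the light sum has modulus at most $L/2$.

For $g\in\mathbb R^{L+r}$, define a random codeword $F(g)$ as follows.

1. Let $z$ be the sum of the signs of the light coordinates of $g$.
2. Clip $\tau z/w$ to the interval spanned by the admissible heavy sums, namely the $u\equiv r\pmod 2$ with $|u|\le r/2$. Round it at random, without bias, to a neighbouring admissible value $u$.
3. Put $+1$ on the $(L+wu)/2$ largest light coordinates and the $(r+u)/2$ largest heavy coordinates, and $-1$ elsewhere.

For standard Gaussian $g$, let $\nu$ be the law of $F(g)$, let $\Sigma$ be its covariance, and let $\Phi=\mathbb E[F(g)g^{\mathsf T}]$.

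**Lemma 4.** *The parameter $\tau\in[0,1]$ can be chosen so that:*

*(a) $y_i\,((\Sigma-\mathrm{Id})y)_i\ge cm^{-9}$ for every codeword $y$ and every $i$;*

*(b) $F(g)$ differs from $\operatorname{sign}g$ in an expected fraction $O(m^{-5})$ of the coordinates;*

*(c) $\nu$ is symmetric and subgaussian;*

*(d) the range of $\Phi$ contains all codewords, and its pseudoinverse satisfies $\|\Phi^+\|\le C$.*

The proof is in Appendix A. From now on $F$ acts block by block on $\mathbb R^N$, with independent roundings, and $\Sigma,\Phi$ denote the corresponding block-diagonal matrices. The superscript "off" removes the diagonal blocks of a matrix. This at most doubles the operator norm.

**Remark 3.** The margin arises because $\Sigma$ vanishes in one direction per block, which makes the couplings resemble those of the anti-Hopfield model [20]. Blocks with zero sum would also give a margin, of size $1/L$ at cost $L^{-1/2}$. However, the margin must exceed $1/\alpha$, so that cost would exceed $d_*$. The heavy neurons give a margin of order $\alpha^{-18/19}$ at cost $O(\alpha^{-10/19})=o(d_*)$.

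### 4.2 First stage: flipping the bits with the largest fields

Set
$$K=\lceil\log^6\alpha\rceil,\qquad P_0=\lfloor(1-\log^{-2}\alpha)P/K\rfloor,\qquad P_1=KP_0,\qquad P_2=P-P_1 .$$
Split the first $P_1$ patterns into groups $\mathcal G_1,\dots,\mathcal G_K$ of size $P_0$. Split the blocks into *sectors* $I_1,\dots,I_K$ of $N/K+O(L)$ neurons each.

Let $W^{(k)}$ be the $I_k\times I_k^c$ submatrix of $\sum_{\mu\le P_1,\ \mu\notin\mathcal G_k}\xi^\mu\xi^{\mu\mathsf T}$. Let $B_k$ be this matrix with its nonzero rows normalised to length one. It is independent of the patterns in $\mathcal G_k$.

Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Put
$$t=\sqrt{\log\alpha}-2,\qquad\phi(h)=p\,\operatorname{sign}(h)\,\chi(|h|-t).$$
Choose $p\in(0,1)$ so that, for a standard Gaussian variable $\gamma$,
$$a:=\mathbb E\phi'(\gamma)=2K\sqrt{N/P_1}. \tag{4}$$
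This is possible, since $p=1$ would give at least $ce^{-(t+1)^2/2}\gg K/\sqrt\alpha$. Gaussian integration by parts gives $\mathbb E|\phi(\gamma)|\le a/t$.

For every $\mu\le P$, multiply the entries of $\xi^\mu$ by the moduli of independent standard Gaussians. This produces a standard Gaussian vector $g^\mu$ with $\operatorname{sign}g^\mu=\xi^\mu$.

> **Algorithm 1.** For $\mu\in\mathcal G_k$, start from $F(g^\mu)$ and compute the fields $h=B_k\,\xi^\mu_{I_k^c}$. In each block of $I_k$, independently:
>
> 1. Choose a uniformly random quarter $\mathcal A$ of the light neurons.
> 2. Reset each $i\in\mathcal A$ to $-\operatorname{sign}h_i$, independently with probability $|\phi(h_i)|$.
> 3. Restore the light sum by flipping as few light neurons outside $\mathcal A$ as possible, chosen uniformly among those of the required sign.
>
> Call the result $y^\mu$.

Step 3 is always possible, because the required sum outside $\mathcal A$ has the right parity and modulus at most $L/2+L/4$. Thus every block of $y^\mu$ is a codeword.

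**Lemma 5.** *For large $N$, with probability at least $4/5$:*

*(a) Algorithm 1 changes at most $(1+C/\sqrt{\log\alpha})\,d_*NP$ entries of $X$;*

*(b) all entries of $\sum_{\mu\le P_1}y^\mu y^{\mu\mathsf T}-P_1\Sigma$ are $\tilde O(\sqrt N)$;*

*(c) the residue $R=(\sum_{\mu\le P_1}y^\mu y^{\mu\mathsf T})^{\rm off}$ satisfies $\|R\|_F\le CN\sqrt{P/K}$ and $\|R\|\le CP/\sqrt K$.*

The proof is in Appendix B.

### 4.3 Second stage: linear feedback

Condition on an outcome of the first stage satisfying Lemma 5. The remaining $P_2\asymp P/\log^2\alpha$ patterns have not been used, and we index them by $s=1,\dots,P_2$. Each is biased against the accumulated crosstalk, in the spirit of the self-balancing walk of Alweiss, Liu and Sawhney [21].

Put $P_*=C_1N$, with $C_1$ a large absolute constant, and $q_s=P_2-s+P_*$. Fix an absolute $c_0>0$ with $c_0\|\Phi^+\|^2\le1/2$. Write $\mathbb E_s$ for expectation conditional on everything before step $s$.

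> **Algorithm 2.** Start from $U_0=0$. For $s=1,\dots,P_2$:
>
> 1. Put $M_s=R/P_2+U_{s-1}$. Let $\Omega_s=-\Phi^+M_s\Phi^{+\mathsf T}$ if $\|M_s\|\le c_0$, and $\Omega_s=0$ otherwise.
> 2. Output $y^s=F(\tilde g^s)$, where $\tilde g^s=(\mathrm{Id}+\Omega_s)^{1/2}g^s$.
> 3. Put $\Xi_s=y^sy^{s\mathsf T}-\mathbb E_s[y^sy^{s\mathsf T}]$ and $U_s=U_{s-1}+\Xi_s^{\rm off}/q_s$.

The matrix $\Omega_s$ has zero diagonal blocks and norm at most $1/2$. Conditionally on the past, each block of $y^s$ therefore has law $\nu$. By (T5) and Lemma 4(c), $y^s$ is conditionally subgaussian.

**The feedback stays active.** For a unit vector $v$, the variables $v^{\mathsf T}\Xi_sv$ are subexponential martingale differences. We have $q_s\ge P_*$ and $\sum_sq_s^{-2}\le2/P_*$. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{l\le s}v^{\mathsf T}\Xi_lv/q_l\Big|>c_0/8\Big)\le2e^{-cP_*}.$$
Take a union bound over $s$ and over a $1/4$-net of size $9^N$. For large $C_1$, w.h.p. $\|U_s\|\le c_0/2$ for all $s$. Since $\|R\|/P_2\le C/\log\alpha$, we then have $\|M_s\|\le c_0$ at every step.

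By Azuma's inequality and Lemma 5(b), w.h.p. all entries of every $M_s$ are $\tilde O(N^{-1/2})$, and those of $\sum_s\Xi_s$ are $\tilde O(\sqrt N)$. Let $\mathcal H$ be the intersection of these events.

**The final couplings.** Let $g,g'$ be standard Gaussian vectors, jointly Gaussian with cross-covariance $\Omega$. If $f,f'$ are odd functions bounded by one, then
$$\big|\mathbb E[f(g)f'(g')]-\mathbb E[f(g)g]^{\mathsf T}\,\Omega\,\mathbb E[f'(g')g']\big|\le\|\Omega\|^3. \tag{5}$$
Indeed, the Hermite components of degree $j$ are paired by $\Omega^{\otimes j}$, and only odd degrees occur.

Apply (5) to coordinates of $F$ in different blocks, after averaging over the roundings. The columns of $M_s$ lie in the range of $\Phi$ by Lemma 4(d), so $\Phi\Omega_s\Phi^{\mathsf T}=-M_s$ on $\mathcal H$. On this event,
$$\mathbb E_s[y^sy^{s\mathsf T}]=\Sigma-M_s+\tilde O(N^{-3/2})\quad\text{entrywise}.$$
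Moreover,
$$R+\sum_s\big(\Xi_s^{\rm off}-M_s\big)=\sum_s\Big(1-\frac{P_2-s}{q_s}\Big)\Xi_s^{\rm off}=P_*U,\qquad U:=U_{P_2}.$$
The complete array $Y$ therefore satisfies, on $\mathcal H$,
$$Y^{\mathsf T}Y=P\Sigma+P_*U+\mathcal E. \tag{6}$$
The entries of $\mathcal E$ are $\tilde O(\sqrt N)$ inside the diagonal blocks and $\tilde O(N^{-1/2})$ outside them. Each row of $\mathcal E$ has $\ell^1$ norm $\tilde O(\sqrt N)\le N$.

**Stability.** Let $y$ be a row of $Y$. By (6) and Lemma 4(a),
$$y_i\sum_{j\ne i}J_{ij}(Y)y_j\ \ge\ c\,\alpha^{1/19}-C_1|(Uy)_i|-1. \tag{7}$$
If $y=y^s$ was produced in the second stage, split
$$(Uy)_i=(U_{s-1}y)_i+\frac{(\Xi_s^{\rm off}y)_i}{q_s}+\sum_{l>s}\frac{(\Xi_l^{\rm off}y)_i}{q_l}.$$
The first term is conditionally subgaussian when $\|U_{s-1}\|\le c_0$. The second has modulus at most $2N/P_*$.

In the third term, $(\Xi_l^{\rm off}y)_i$ is the centred version of $y_i^l\,(y^l\cdot v)$, where $v$ is $y$ with the block of $i$ set to zero. The vector $v$ is known before step $l$, and $|y_i^l|=1$. These martingale differences are thus subgaussian at scale $\sqrt N$. As $N\sum_lq_l^{-2}\le C$, their weighted sum is subgaussian. If $y$ comes from the first stage, only a sum of this third kind occurs.

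By (7), the probability that $\mathcal H$ holds and a given entry is not strictly stable is at most $C\exp(-c\alpha^{2/19})$. Since $2/19>1/10$, Markov's inequality bounds the fraction of such entries by $\exp(-3\alpha^{1/10})$ with probability at least $9/10$.

**Cost.** The probability that $\tilde g_i^s$ and $g_i^s$ have different signs is $1/\pi$ times the angle between the unit vectors $e_i$ and $(\mathrm{Id}+\Omega_s)^{1/2}e_i$. It is at most $|\Omega_se_i|$. The conditional mean number of sign changes at step $s$ is therefore at most $C\sqrt N\,\|M_s\|_F$.

We also have $\mathbb E\|U_{s-1}\|_F^2\le N^2\sum_{l<s}q_l^{-2}\le N^2/q_s$. Together with Lemmas 4(b) and 5(c), this bounds the expected contribution of the second stage to $\operatorname{dist}(X,Y)$ by
$$\frac C{NP}\Big(\sqrt N\,\|R\|_F+N^{3/2}\sum_sq_s^{-1/2}\Big)+Cm^{-5}\le\frac C{\sqrt\alpha}\Big(\frac1{\sqrt K}+\sqrt{\frac{P_2}P}\Big)+Cm^{-5}\le\frac{C\,d_*}{\sqrt{\log\alpha}}.$$
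With probability at least $9/10$, the actual contribution is at most ten times this bound.

**Proof of Theorem 2.** The two stages produce the required array with probability at least $1/2$. So at least half of all arrays $X$ admit one. By the bounded differences inequality, w.h.p. $X$ lies within distance $N^{-1/2}$ of such an array. For small $c_1$, this extra distance is absorbed in $C\,d_*/\sqrt{\log\alpha}$. ∎

## 5. Conclusions and outlooks

The value $\alpha=1$ limits orthogonalisation, but it does not limit the stability that pattern adaptation can give a Hebbian network. In the range of large loads considered here, the price is a fraction $1/(4\sqrt{\alpha\log\alpha})$ of the bits, and no slow dynamics can improve the constant. The optimal procedure decorrelates the *neurons*, apart from a weak designed correlation that supplies the margin.

Three questions remain open. At fixed load our construction may leave a small fraction of unstable bits, and we have not shown that they can be removed at negligible cost. We have not determined the additional deformation needed for basins of a prescribed radius. Finally, our estimates are asymptotic in $\alpha$ and do not give the cost at moderate loads, where it could be compared directly with the simulations of [8].

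## Appendix A. Computations for the code

We prove Lemma 4. Let $e$ be the vector equal to $w/L$ on the light neurons and $1/r$ on the heavy ones. Put
$$V=|e|^{-2}=(w^2/L+1/r)^{-1}=m^2-m+O(1).$$
The variable $z/w$ has variance $m^2$, and the clipping occurs at about $m^3/2$. Hence $\mathbb Eu^2=\tau^2m^2+O(1)$, uniformly in $\tau\in[0,1]$. By continuity we can choose $\tau=1-O(1/m)$ with $\mathbb Eu^2=V$. Then
$$\mathbb E(u-z/w)^2=O(1). \tag{8}$$

*(a)* Every codeword decomposes orthogonally as $y=y'+y''+ue$, where $y'$ and $y''$ are its light and heavy parts minus their averages. Given $u$, the law $\nu$ is uniform. Put $\vartheta=V/r=1-w^2V/L\asymp1/m$. Then $\mathbb E|y'|^2=L-1+\vartheta$ and $\mathbb E|y''|^2=r-\vartheta$. Permutation symmetry and $V|e|^2=1$ give
$$(\Sigma-\mathrm{Id})y=\frac{\vartheta}{L-1}\,y'+\frac{1-\vartheta}{r-1}\,y''.$$
Both averages have modulus at most $1/2$, so $y_i(y'+y'')_i\ge1/2$. The claim follows.

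*(b)* The vectors $F(g)$ and $\operatorname{sign}g$ differ in at most $|z-wu|/2+r$ places. By (8), this has mean $O(m^3)$.

*(c)* Symmetry is built into $F$. Given $u$, the vector $y'+y''$ is subgaussian by (T4). The variable $u|e|$ is symmetric and bounded in modulus by $C(1+|z|/\sqrt L)$, so it is subgaussian too.

*(d)* The range of $\Phi$ lies in the space $\mathcal V$ spanned by $e$ and the two zero-sum subspaces. It suffices to show that $|\Phi^{\mathsf T}v|\ge c|v|$ on $\mathcal V$. By permutation symmetry, $\Phi^{\mathsf T}$ is a scalar on each zero-sum subspace, and $\Phi^{\mathsf T}e$ is orthogonal to both.

On either class of neurons, of size $\ell$ and with average spin $\bar y$,
$$\sum_i(y_i-\bar y)g_i=\frac2\ell\sum_{y_i=1,\ y_j=-1}(g_i-g_j).$$
All terms are nonnegative, and they include every pair from the top and bottom quarters of the coordinates of $g$. The mean is thus at least $c\ell$, so both scalars are at least $c$.

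Finally, let $\bar g=L^{-1/2}\sum_{\rm light}g_i$. By (8), $\mathbb E[u\bar g]=m\sqrt{2/\pi}+O(1)$. Hence $|\Phi^{\mathsf T}e|/|e|\ge|e|\,\mathbb E[u\bar g]\ge c$. ∎

## Appendix B. Computations for the first stage

We prove Lemma 5. The groups are analysed separately and combined by union bounds and the triangle inequality, so no independence between groups is needed. Fix $k$ and write $I=I_k$, $B=B_k$.

**Regularity of the fields.** Condition on the columns of $X$ outside $I$. The inner products of the rows of $W^{(k)}$ are then quadratic forms in independent signs. By (T1), w.h.p. their matrices have operator norm $O(P)$ and Frobenius norm $O(P\sqrt N)$. By (T1) and the Hanson–Wright and Hoeffding inequalities, w.h.p. for all $k$ the rows of $W^{(k)}$ have length $(1+O(1/K))\sqrt{NP_1}$, and
$$\|B\|\le C,\qquad B_{ij}=\tilde O(N^{-1/2}),\qquad (BB^{\mathsf T}-\mathrm{Id})_{ij}=\tilde O(N^{-1/2}).$$
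Condition on such a $B$. The patterns in $\mathcal G_k$ are then i.i.d. We denote one of them by $\xi$, its encoding by $y^0=F(g)$, and its final version by $y$.

Let $\Psi$ be a function of at most $L$ of the fields, with partial derivatives up to order four bounded by $C$. Signs and Gaussians share their first three moments. By Lindeberg's method, replacing $h$ by a Gaussian vector of the same covariance changes $\mathbb E\Psi$ by
$$O\big(L^4N\max|B_{ij}|^4\big)=\tilde O(1/N). \tag{9}$$
By Gaussian interpolation, replacing that covariance by the identity costs a further $\tilde O(N^{-1/2})$.

**One block.** Take a block in $I$ and any statistic of its edit that is bounded by one. Its conditional mean given $h$ is multi-affine in the smooth reset probabilities, so the preceding comparison applies. Up to errors $\tilde O(N^{-1/2})$, we may take the fields to be i.i.d. standard Gaussian.

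In that case the edited block is exchangeable within each class and has the same $u$ as before. Its law is therefore exactly $\nu$.

Step 2 flips on average $\frac L8\mathbb E|\phi(\gamma)|\le La/(8t)$ spins. Let $\iota_i$ indicate a reset. For $i\in\mathcal A$, the increments $\delta_i=-\iota_i(y_i^0+\operatorname{sign}h_i)$ satisfy
$$\mathbb E\delta_i^2=2\mathbb E|\phi(\gamma)|,\qquad \mathbb E\delta_i\delta_j=(\mathbb E|\phi(\gamma)|)^2\,\Sigma_{ij}\le0\quad(i\ne j),$$
since $\Sigma_{ij}=-\vartheta/(L-1)$ for distinct light neurons. Step 3 thus flips on average at most $\sqrt{La}$ spins. This is smaller than $La/t$ by a power of $\alpha$.

Summing over blocks and groups, the main term is
$$\frac{P_0Na}{8t}=\frac{N\sqrt{NP_1}}{4t}\le\frac{NP}{4t\sqrt\alpha}.$$
The initial encoding adds $O(NPm^{-5})$. Hoeffding's inequality within each group now proves (a).

**Two blocks.** Condition on everything outside $I$. Given $\mathcal A$, a neuron $i\in\mathcal A$ has mean $-\phi(h_i)$. The light sum has mean zero, and the other light neurons are exchangeable. Averaging over $\mathcal A$ gives the exact identity
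$$\mathbb E[y_I\mid \xi_{I^c},y_{I^c}]=-\tfrac14\,T\phi(h).$$
Here $T$ is $L/(L-1)$ times the projection onto the light vectors with zero sum in each block.

Let $\Gamma=\mathbb E[\xi_{I^c}y_{I^c}^{\mathsf T}]$, a block-diagonal matrix of norm at most $C$. Bessel's inequality and Lemma 4(b) bound $\Gamma-\mathrm{Id}$, and counting heavy neurons bounds $T-\mathrm{Id}$:
$$\|\Gamma-\mathrm{Id}\|_F^2+\|T-\mathrm{Id}\|_F^2\le CNm^{-5}. \tag{10}$$

For $j\notin I$, Taylor-expand $\phi(h_i)$ in the contribution of the block containing $j$. This contribution is $\tilde O(N^{-1/2})$, and the rest of $h_i$ is independent of that block. With (9), we get
$$\mathbb E[\phi(h_i)y_j]=a(B\Gamma)_{ij}+\tilde O(1/N).$$
Similarly, (9) and (5) give $\mathbb E[\phi(h_i)\phi(h_j)]=a^2(BB^{\mathsf T})_{ij}+\tilde O(1/N)$ for $i\ne j$.

Different blocks of $I$ are conditionally independent, and $P_0a=2\sqrt{NP_1}$ by (4). Hence $\bar Z_k:=P_0\,\mathbb E[yy^{\mathsf T}]^{\rm off}$ satisfies, entrywise,
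$$\bar Z_k=\begin{cases}-\frac12\sqrt{NP_1}\;TB\Gamma+\tilde O(1)&\text{on }I\times I^c,\\[2pt] \frac1{16}P_0a^2\,(TBB^{\mathsf T}T)^{\rm off}+\tilde O(1)&\text{on }I\times I,\\[2pt] 0&\text{on }I^c\times I^c.\end{cases} \tag{11}$$
All these entries are $\tilde O(\sqrt N)$. Together with the one-block estimate and Hoeffding's inequality, this proves (b).

**Frobenius norm.** Write $R=W+\sum_kZ_k$, where
$$W=\Big(\sum_{\mu\le P_1}\xi^\mu\xi^{\mu\mathsf T}\Big)^{\rm off},\qquad Z_k=\sum_{\mu\in\mathcal G_k}\big(y^\mu y^{\mu\mathsf T}-\xi^\mu\xi^{\mu\mathsf T}\big)^{\rm off}.$$
The conditional mean of $Z_k$ is $\bar Z_k$, and
$$\mathbb E\|Z_k-\bar Z_k\|_F^2\le4NP_0\,\mathbb E|y-\xi|^2\le CN^2P_0\,\alpha^{-1/2}.$$
These fluctuations are negligible, because $K$ is polylogarithmic in $\alpha$.

On the strip $I_k\times I_k^c$, equation (11) gives
$$W+2\bar Z_k=(W-W^{(k)})+\big(W^{(k)}-\sqrt{NP_1}B\big)+\sqrt{NP_1}\,(B-TB\Gamma)+\tilde O(1).$$
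The first term has mean squared Frobenius norm $O(N^2P/K^2)$. The second has squared norm $O(N^2P/K^3)$, and by (10) the third has squared norm $O(N^2Pm^{-5})$. The strips are disjoint, so their squared norms add up to $O(N^2P/K)$. The part of $W+\sum_k\bar Z_k$ between different sectors is half the sum of these strips and their transposes.

Inside the sectors, $W$ has mean squared norm $O(N^2P/K)$. By (11), each $\bar Z_k$ has squared norm $O(a^2N^2P)+\tilde O(N^2)$ there. Markov's inequality gives $\|R\|_F\le CN\sqrt{P/K}$ with probability at least $9/10$.

**Operator norm.** We claim that $y_I$ is subgaussian. Condition on the quarters $\mathcal A$ and consider $v\cdot y_I$ for a unit vector $v$. In each block, the light neurons outside $\mathcal A$ are uniform given their sum and the other spins. Replacing them by their average changes $v\cdot y_I$ by a subgaussian term, by (T4).

That average is a linear function of $y^0$ and of the spins $y_i=(1-\iota_i)y_i^0-\iota_i\operatorname{sign}h_i$, $i\in\mathcal A$. What remains of $v\cdot y_I$ is therefore a sum of three terms, each with a coefficient vector of length at most $C$:

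* a linear form in $y^0_I$, which is subgaussian given $h$ and the $\iota_i$, by Lemma 4(c);
* a linear form in the variables $\iota_i-|\phi(h_i)|$, which are independent, centred and bounded given $h$;
* a term $v'\cdot\phi(B\xi_{I^c})$.

The function $\phi$ is a difference of two convex $C$-Lipschitz functions, and hence so is the last term as a function of $\xi_{I^c}$. That term is odd, so it has mean zero and is subgaussian by (T4). The claim follows.

Let $Y^0$ be the array of the first $P_1$ encoded patterns, and let $Y^0+\Delta$ be its edited version. The matrix $\Delta$ is supported on the rectangles $\mathcal G_k\times I_k$, which share no rows or columns. By the claim and (T1), w.h.p.
$$\|\Delta\|\le C\sqrt{P/K},\qquad\|Y^0\|\le C\sqrt P,\qquad\|Y^{0\mathsf T}Y^0-P_1\Sigma\|\le C\sqrt{NP}.$$
Therefore $\|R\|\le C\sqrt{NP}+CP/\sqrt K\le CP/\sqrt K$. This completes (c). ∎
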